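\documentclass{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Rational Resonances in the Entropy of\\ Random Geometric Graphs on the Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Shannon entropy of the hard random geometric graph with $n$ uniformly distributed nodes on the circle, as a function of the connection range $r\in(0,\frac12)$. For $n=3$, Baker and Dettmann found a curve with two analytic pieces and a single peak, at connection probability $\frac12$. We show that none of these properties survives as $n$ grows. The curve has $(1+o(1))3n^2/(2\pi^2)$ analytic pieces. Up to $o(n)$, the entropy is the same at all fixed irrational ranges, but within $O(1/n)$ of any fixed rational range it deviates from this value by an amount of order $n$. The number of local maxima in any interval therefore tends to infinity. The deviation at $a/b$ comes from a singular term $s^{b-1}\log(1/s)$ in the rescaled distance $s$ to $a/b$, whose coefficient we compute. Finally, for large $n$, any fixed irrational range gives at least $n/1000$ more bits than connection probability $\frac12$.
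\end{abstract}

\section{Introduction}
A modeller who follows the maximum entropy principle \cite{jaynes} tunes the parameters of a random model until its output is as uncertain as possible. Doing so requires some knowledge of how the entropy depends on those parameters. If the entropy curve is smooth and has one peak, a coarse search followed by a local fit will find the maximum. For the Erd\H{o}s--R\'enyi graph the curve has this form for every number of nodes, and the peak is at connection probability $\frac12$.

The hard random geometric graph (RGG) \cite{gilbert} is the basic model of a network whose links are decided by distance. Baker and Dettmann \cite{bd} computed its entropy exactly for three uniform nodes on the circle. Their formula changes once, at the connection range $r=\frac13$, and is largest at $r=\frac14$, where the connection probability is $\frac12$. They assume throughout that the entropy has a unique maximum in $r$, as it does in all of their examples. We ask how much of this picture extends to more nodes in the same geometry.

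For large $n$, Vippathalla, Coon and Badiu \cite{vcb} proved that the entropy on the $d$-dimensional torus is asymptotic to $dn\log n$ for fixed $r\le\frac14$. This term does not involve $r$, so it says nothing about the shape of the curve. On the interval, Badiu and Coon \cite{bc} gave upper and lower bounds of order $n$ for the entropy of the unlabelled graph, and showed that the number of possible graphs with nodes ordered by position jumps when $1/r$ is an integer. Paton et al.\ \cite{paton} compared labelled and unlabelled entropies in the sparse regime. We know of no earlier result showing that the entropy of a uniform RGG has several peaks, or that it distinguishes rational from irrational ranges.

Several of our tools have earlier sources. Coprime pairs of integers index the obstructions in Tucker's theory of unit circular-arc graphs \cite{tucker}, and the graphs used in Section \ref{sec:fixed} are complements of the circular cliques of Vince \cite{vince}. At a rational range our model reduces to a random heap of pieces \cite{viennot}. The entropy of such heaps was studied by Vershik, Nechaev and Bikbov \cite{vnb}, and we express it as a mutual information, as is usual for random walks on groups \cite{kv}. Terms of the form $s^k\log s$ caused by rare patterns are familiar from entropy rates of hidden Markov chains \cite{hm}.

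For hard RGGs with uniform nodes on the circle, we determine how far the three-node picture extends by
\begin{enumerate}
\item Showing that the entropy is non-analytic in $(0,\frac12)$ exactly at the fractions with denominator at most $n$ (Theorem \ref{thm:farey}),
\item Expressing the entropy to within $O(n^{5/6})$, for $r$ bounded away from $0$ and $\frac12$, in terms of a rational approximation to $r$ (Theorem \ref{thm:formula}),
\item Proving our main result, that every rational range produces a deviation of order $n$, so that the local maxima become dense as $n\to\infty$ (Theorem \ref{thm:singular} and Corollary \ref{cor:peaks}),
\item Proving that connection probability $\frac12$ falls short of the maximum entropy by at least $n/1000$ bits for large $n$ (Theorem \ref{thm:quarter}).
\end{enumerate}
Section \ref{sec:prelim} fixes notation. Sections \ref{sec:fixed} to \ref{sec:quarter} treat the four items in turn, and Section \ref{sec:conc} lists what remains open. Two numerical evaluations are left to the Appendix.

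\section{Preliminaries}\label{sec:prelim}
We work on the circle $\mathbb{T}=\mathbb{R}/\mathbb{Z}$. The function $\log$ is to base 2, and $H(\cdot)$ denotes Shannon entropy.

\begin{definition}
Let $X_1,\dots,X_n$ be independent uniform points of $\mathbb{T}$, and let $0<r<\frac12$. The hard RGG $G$ on $\{1,\dots,n\}$ joins $i$ and $j$ when $X_i$ and $X_j$ are within distance $r$. Its average connection probability is $\bar p=2r$. We write $H_n(r)$ for the entropy of $G$, and $U_n(r)$ for the entropy of its isomorphism class.
\end{definition}

The probability $\Prob_r(g)$ of each labelled graph $g$ is continuous in $r$, and hence so is $H_n$.

\begin{definition}
Given two point sets $\Pi,\Pi'$ and an interval $I$, the `word' of $(\Pi,\Pi')$ on $I$ is the binary word obtained by reading their points in $I$ in increasing order and recording which set each belongs to.
\end{definition}

We will use two elementary facts repeatedly.
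\begin{itemize}
\item[(W1)] A random binary word of mean length $M$ has entropy $O(M+1)$. So adding or deleting $k$ words, prefixes or suffixes, of total mean length $M$, changes the entropy of a list of words by $O(M+k)$.
\item[(W2)] Let $\Pi,\Pi'$ have unit intensity. Cutting their word in two, where one piece comes from an interval of length $\ell$, raises the entropy of a list containing it by between $0$ and $O(\log(2+\ell))$. Indeed, the only new information is the length of that piece, a non-negative integer of mean $2\ell$.
\end{itemize}

\begin{definition}
Let $\Pi_0,\Pi_1,\dots$ be independent Poisson processes of unit intensity on $\mathbb{R}$. The `strip' of width $k$ consists of the pairs $(\Pi_0,\Pi_1),\dots,(\Pi_{k-1},\Pi_k)$. For $b\ge3$ and $s\in\mathbb{R}$, the `cylinder' with $b$ lines and twist $s$ consists of the pairs
\begin{equation}
(\Pi_0,\Pi_1),\ \dots,\ (\Pi_{b-2},\Pi_{b-1}),\ (\Pi_{b-1},\Pi_0+s).
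\end{equation}
Let $F_k(\ell)$ and $F_{b,s}(\ell)$ be the joint entropies of their respective words on $[0,\ell)$, and put
\begin{equation}
h_\infty=\lim_{k\to\infty}\lim_{\ell\to\infty}\frac{F_k(\ell)}{k\ell},
\qquad
h(b,s)=\lim_{\ell\to\infty}\frac{F_{b,s}(\ell)}{b\ell}.
\end{equation}
\end{definition}

These limits exist by Lemma \ref{lem:rates} below. Reflecting $\mathbb{R}$ shows that $h(b,-s)=h(b,s)$.

\section{RGG Entropy for Fixed $n$}\label{sec:fixed}
We first count the pieces that an exact formula for $H_n$ must have.

\begin{theorem}\label{thm:farey}
For $n\ge3$, the function $H_n$ fails to be real analytic at $r\in(0,\frac12)$ if and only if $r$ is a fraction with denominator at most $n$. It therefore has $1+\frac12\sum_{b=3}^n\varphi(b)\sim 3n^2/(2\pi^2)$ analytic pieces, where $\varphi$ is Euler's function.
\end{theorem}

\begin{proof}
Fix $x_1=0$. The hyperplanes $x_i-x_j\in\mathbb{Z}\pm r$ cut the box of points $(x_2,\dots,x_n,r)\in[0,1]^{n-1}\times[0,\frac12]$ into convex polytopes, and $\Prob_r(g)$ is a sum of volumes of their slices at height $r$. A vertex with $0<r<\frac12$ solves $n$ independent equations $x_i-x_j=m+\epsilon r$, with $m\in\mathbb{Z}$ and $\epsilon\in\{0,\pm1\}$. The $n$ pairs $\{i,j\}$ contain a cycle. Summing around it gives $kr\in\mathbb{Z}$, where $|k|\le n$, and $k\ne0$ by independence. Between consecutive heights of vertices, the slice volume of a convex polytope is a polynomial, which is either positive or identically zero. So $H_n$ is analytic away from the stated fractions.

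Now let $a/b\in(0,\frac12)$ be in lowest terms, with $b\le n$. Let $\Gamma$ be the graph on $\mathbb{Z}_b$ which joins elements at cyclic distance less than $a$. For $(a-1)/b<r<a/b$, it is produced by all configurations near a regular $b$-gon. Its cliques have at most $a$ nodes, by Katona's lemma \cite{katona} that at most $a$ cyclic intervals of size $a$ in $\mathbb{Z}_b$ can pairwise intersect when $b\ge2a$.

Suppose that some configuration produced $\Gamma$ at range $a/b$. It would also do so at a slightly larger range $r'$. Every arc of length $r'$ would then hold at most $a$ nodes, whereas such an arc holds $br'>a$ nodes on average. So every graph with an induced copy of $\Gamma$ has probability zero at $a/b$, and one of them has positive probability just below $a/b$.

For small $\delta=a/b-r>0$, each non-zero probability is $\delta^{m(g)}u_g(\delta)$, where $u_g$ is a polynomial with $u_g(0)>0$. We have shown that some $m(g)\ge1$. Thus $H_n=A(\delta)+B(\delta)\log(1/\delta)$, where $A$ is analytic at $0$ and $B=\sum_g m(g)\Prob_r(g)$ is a non-zero polynomial. Such a function has no analytic extension to $\delta=0$.
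\end{proof}

Theorem \ref{thm:farey} does not say whether these singularities are large enough to affect the shape of the curve. The rest of the paper shows that they are.

\section{RGG Entropy for Large $n$}\label{sec:large}
In this section $r\in[\varepsilon,\frac12-\varepsilon]$ for a fixed $\varepsilon>0$, on which constants in statements about the RGG may depend. We put
\begin{equation}
\kappa=2\sum_{j\ge2}3^{-j}\log j .
\end{equation}
Table \ref{tab:main} collects the results of Sections \ref{sec:large} to \ref{sec:quarter}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}\hline
Connection range & Limit of $\kappa+(H_n-\log n!)/n$ & Reference\\ \hline
fixed and irrational & $h_\infty>1.688$ & Cor.\ \ref{cor:limit}, Thm.\ \ref{thm:quarter}\\
$a/b-s/(bn)$ & $h(b,s)$, not constant in $s$ & Cor.\ \ref{cor:limit}, Thm.\ \ref{thm:singular}\\
$1/4$ & $h(4,0)<1.687$ & Thm.\ \ref{thm:quarter}\\
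$1/3$ & $h(3,0)=\log 3<1.585$ & Thm.\ \ref{thm:quarter}\\ \hline
\end{tabular}
\caption{The linear term of the entropy. Here $a/b\in(0,\frac12)$ is in lowest terms and $s$ is fixed.}
\label{tab:main}
\end{table}

\subsection{Reduction to a Binary Word}
We first remove the labels. For the interval, the corresponding recovery of the node order appears in \cite{bc}.

\begin{lemma}\label{lem:word}
Let $\Pi$ be a Poisson process of unit intensity on $\mathbb{R}/n\mathbb{Z}$, and let $W$ be the word of $(\Pi,\Pi-nr)$ on $[0,n)$. Then
\begin{equation}
H_n(r)=\log n!-\kappa n+U_n(r)+O(\log n),\qquad U_n(r)=H(W)+O(\sqrt n\log n).
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho=\min(2r,1-2r)$ and $\eta=\rho/10$. With probability $1-O(e^{-cn})$, every arc of length $\eta$ holds between $\eta n/2$ and $2\eta n$ nodes. The complementary event has a negligible effect on all entropies and expectations below, so we argue on this event.

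\emph{The cyclic order.} Let $D(u,v)$ be the symmetric difference of the closed neighbourhoods of $u$ and $v$. If these nodes are at distance $x$, then $D(u,v)$ consists of the nodes in two disjoint arcs of length $\min(x,\rho)$. Call $u,v$ \emph{twins} if $D(u,v)$ is empty, and \emph{close} if $|D(u,v)|\le4\eta n$. Twins have $x<\eta$, nodes with $x\le\eta$ are close, and close nodes have $x<\rho/2$.

Within distance $\rho/2$, the set $D(u,v)$ grows as $v$ moves away from $u$, and the sets obtained in the two directions are disjoint. It follows that each twin class is a run of consecutive nodes. It also follows that the two classes next to that of $u$ are exactly those, among the other classes close to $u$, for which $D(u,v)$ is minimal under inclusion. So the unlabelled graph determines the cyclic order of its twin classes, up to reversal.

\emph{The labels.} All labellings of a given unlabelled graph are equally likely, so as in \cite{cs},
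\begin{equation}
H_n(r)=U_n(r)+\log n!-\E\log|\mathrm{Aut}\,G|.
\end{equation}
If the twin classes have sizes $j_1,j_2,\dots$, then $\prod j_i!\le|\mathrm{Aut}\,G|\le2n\prod j_i!$. Let the \emph{rank} of a node be its position within its class. Then $\log\prod j_i!$ is the sum of the logarithms of all the ranks.

To find the rank of node $i$, move three cursors backwards at equal speed from $X_i$, $X_i+r$ and $X_i-r$. The rank is at least $j$ exactly when the first $j-1$ nodes encountered are all met by the first cursor. Up to distance $\eta$ the cursors sweep disjoint arcs, so each node encountered belongs to an independent uniform cursor. Up to an exponentially small error, the rank therefore equals $j$ with probability $2\cdot3^{-j}$. This gives $\E\log|\mathrm{Aut}\,G|=\kappa n+O(\log n)$.

\emph{The word.} Let $W_n$ be the word of $(\{X_i\},\{X_i-r\})$ on $[0,1)$. Given the number of nodes in $[0,r)$, we can match the shifted points to the nodes and read off the unlabelled graph. Conversely, the unlabelled graph, a first node and an orientation determine the graph with its nodes in order. They therefore determine which gap between nodes contains each $X_i-r$, which gives $W_n$ up to the position of the origin. Hence $U_n(r)=H(W_n)+O(\log n)$.

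Finally, $W_{m+1}$ arises from $W_m$ by inserting two letters, so their entropies differ by at most $2\log(2m+2)$. The word $W$ has the law of $W_N$ for an independent Poisson variable $N$ of mean $n$. Since $H(N)=O(\log n)$ and $N$ has variance $n$, the second claim follows.
\end{proof}

\subsection{Entropy of Strips and Cylinders}

\begin{lemma}\label{lem:rates}
The limits $h_\infty$ and $h(b,s)$ exist and are at most $2$. With absolute constants,
\begin{align}
F_k(\ell)&=k\ell h_\infty+O\big(\ell+k\log(2+\ell)\big),\label{eq:strip}\\
F_{b,s}(\ell)&=b\ell\,h(b,s)+O\big(b|s|+b\log(2+\ell)\big),\label{eq:cyl}\\
|h(b,s)-h_\infty|&\le\min\left(\frac2b,\ \frac{C\log(2+|s|)}{|s|}\right).\label{eq:decay}
\end{align}
\end{lemma}

\begin{proof}
Words on adjacent intervals can be concatenated, so $F_k$ is subadditive in $\ell$, and $F_k(\ell)/\ell$ tends to its infimum $A_k$. By (W2) and independence, $F_k(m\ell)\ge mF_k(\ell)-O(mk\log(2+\ell))$. Letting $m\to\infty$ gives $F_k(\ell)=\ell A_k+O(k\log(2+\ell))$.

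Next, $A_{j+k}\le A_j+A_k\le A_{j+k+1}$, where the second inequality holds because deleting one pair splits a strip into independent strips. Thus $h_\infty$ exists and
\begin{equation}\label{eq:Ak}
kh_\infty\le A_k\le(k+1)h_\infty .
\end{equation}
A single word consists of fair coin tosses arriving at rate 2, so $A_1=2$. This proves \eqref{eq:strip}.

The same argument in $\ell$ applies to the cylinder, except that intervals must be separated by $|s|$ to make their words independent. This gives the existence of $h(b,s)\le2$, and \eqref{eq:cyl}.

Deleting the last pair of the cylinder leaves a strip, so $A_{b-1}\le bh(b,s)\le A_{b-1}+2$. With \eqref{eq:Ak}, this is the first bound in \eqref{eq:decay}. For the second, let $s>0$ and unroll the cylinder by setting $\Pi'_{i+jb}=\Pi_i+js$ for $0\le i<b$ and $j\ge0$. These processes are independent on $[0,s)$. The first $mb$ words of the strip they form are the words of the cylinder on an interval of length $ms$, cut into pieces of length $s$. So $F_{b,s}(ms)=F_{mb}(s)+O(mb\log(2+s))$. Apply \eqref{eq:strip} and let $m\to\infty$.
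\end{proof}

\subsection{The Linear Term}
By Dirichlet's approximation theorem, for large $n$ every $r\in[\varepsilon,\frac12-\varepsilon]$ has a fraction $a/b$ to which the next theorem applies.

\begin{theorem}\label{thm:formula}
Let $r\in[\varepsilon,\frac12-\varepsilon]$. Let $a/b$ be in lowest terms with $3\le b\le\sqrt n$, and suppose that $s=n(a-br)$ satisfies $|s|\le\sqrt n$. Then, with a constant depending only on $\varepsilon$,
\begin{equation}
H_n(r)=\log n!+\big(h(b,s)-\kappa\big)n+O(n^{5/6}).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:word}, we must show that $H(W)=nh(b,s)+O(n^{5/6})$ for large $n$. Put $R=nr$, so that $bR=an-s$. The part of $W$ on an arc $I+iR$ is the word of $(\Pi-iR,\Pi-(i+1)R)$ on $I$. Since $a$ and $b$ are coprime, the arcs $J_i=ian/b+[0,n/b)$, $0\le i<b$, partition the circle.

Suppose first that $b\le n^{1/3}$. The arcs $iR+[0,n/b-|s|)$, $0\le i<b$, are disjoint, and $\Pi-bR=\Pi+s$. Take $I=[|s|,n/b-2|s|)$. Then the parts of $W$ on the arcs $I+iR$ have exactly the joint law of the cylinder words on $I$. The remaining arcs have total length $3b|s|$. By (W1), (W2) and \eqref{eq:cyl},
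\begin{equation}
H(W)=nh(b,s)+O(b|s|+b\log n),
\end{equation}
and the error is $O(n^{5/6})$.

Suppose now that $b>n^{1/3}$. Put $k=\lfloor\sqrt b\rfloor$ and $\ell=n/b-kn/b^2$. Choose $m=\lfloor b/(k+1)\rfloor$ disjoint groups $J_i,\dots,J_{i+k}$. As $|R-an/b|\le n/b^2$, each group has an arc $I$ of length $\ell$ with $I+jR\subset J_{i+j}$ for $0\le j\le k$. The parts of $W$ on $I,\dots,I+(k-1)R$ are the words of a strip of width $k$, and the $m$ strips are independent. They leave out $O(b)$ arcs of total length $n-mk\ell=O(n/\sqrt b)$. By (W1), (W2) and \eqref{eq:strip},
\begin{equation}
H(W)=nh_\infty+O(n/\sqrt b+b\log n).
\end{equation}
The error is again $O(n^{5/6})$, and \eqref{eq:decay} lets us replace $h_\infty$ by $h(b,s)$.
\end{proof}

\begin{corollary}\label{cor:limit}
For fixed irrational $r\in(0,\frac12)$, we have $H_n(r)=\log n!+(h_\infty-\kappa)n+o(n)$. For fixed $a/b\in(0,\frac12)$ in lowest terms and fixed $s$,
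\begin{equation}
H_n\Big(\frac ab-\frac{s}{bn}\Big)=\log n!+\big(h(b,s)-\kappa\big)n+o(n).
\end{equation}
\end{corollary}

\begin{proof}
For irrational $r$ the denominators given by Dirichlet's theorem tend to infinity, so \eqref{eq:decay} applies. The second claim is a special case of Theorem \ref{thm:formula}.
\end{proof}

By \eqref{eq:decay}, a deviation of order $n$ from the irrational value requires both $b$ and $s$ to stay bounded. We call such a deviation a \emph{resonance}.

\section{Expansion Near a Rational Connection Range}\label{sec:expansion}
We now show that every rational range has a resonance. We do not have a formula for $h_\infty$ with which to compare $h(b,s)$. Instead, we show that $h(b,\cdot)$ is singular at $0$, and so cannot be constant.

\begin{theorem}\label{thm:singular}
For every $b\ge3$ there is a polynomial $P_b$ of degree at most $b-2$ such that, as $s\downarrow0$,
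\begin{equation}
h(b,s)=P_b(s)+\frac{s^{b-1}\log(1/s)}{b\,(b-2)!}+O(s^{b-1}).
\end{equation}
In particular, $h(b,s)\ne h_\infty$ for all sufficiently small $s>0$.
\end{theorem}

Throughout the proof $0\le s\le1$, and constants depend only on $b$.

\subsection{Renewal Structure of the Cylinder}
We call $\Pi_i$ \emph{line} $i$, for $i\in\mathbb{Z}_b$, and refer to the coordinate on $\mathbb{R}$ as time. For points on the same line or on adjacent lines, write $x\prec y$ if $x$ is earlier than $y$, with one exception: when line $0$ is compared with line $b-1$, we first add $s$ to the time on line $0$. The \emph{pattern} of a finite set of points records the number on each line together with the relation $\prec$. It is equivalent to a list of $b$ words. When $s>0$, the relation $\prec$ can have directed cycles, and these will cause the singularity.

For $v\in\Pi_0$, let $x_i$ be the last point of line $i$ strictly before $v$, and $y_i$ the first point strictly after $v$. Call $v$ a \emph{marker} if both of the following hold:
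\begin{equation}
A^-(v):\ x_0\prec x_{b-1}\prec\dots\prec x_1\prec v,
\qquad
A^+(v):\ v\prec y_1\prec\dots\prec y_{b-1}.
\end{equation}
The times $v-x_i$ and $y_i-v$ are independent standard exponentials, and $x_0\prec x_{b-1}$ means $x_0+s<x_{b-1}$. So markers have intensity
\begin{equation}
\lambda(s)=\frac{e^{-s}}{b!\,(b-1)!}.
\end{equation}

Markers can be recognised from the pattern. Indeed, suppose that $x_i,y_i$ are \emph{any} two consecutive points of line $i$, for $1\le i<b$, and that the two chains hold. Apart from $x_0\prec x_{b-1}$, no comparison in them involves $s$. Hence $x_i<v<y_i$ in time, and these are the points defined above. In particular the pattern also shows which points lie before a marker.

Moreover, $\prec$ agrees with time whenever it compares a point before a marker $v$ with a point at or after $v$. The only possible exception would be a point $x<v$ on line $0$ and a point $y>v$ on line $b-1$, and for these $x+s\le x_0+s<x_{b-1}<y$.

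A \emph{block} consists of the points from one marker to the next, inclusive. Its \emph{length} $L$ is its number of points minus one. Call a pattern \emph{admissible} if its first point on line $0$ satisfies $A^+$, its last point on line $0$ satisfies $A^-$, and no point between them is a marker. At the two ends, the $y_i$ and $x_i$ are taken to be the first and last points of the other lines. This notion does not involve $s$. Let $p_s(w)$ be the probability that a block has pattern $w$.

Merging the lines gives a sequence of independent \emph{letters} $\sigma_j$, uniform on $\mathbb{Z}_b$, which name the line of each point. The $j$th point is preceded by an independent exponential \emph{gap} $g_j$ of rate $b$. Call a gap \emph{short} if it is less than $s$.

\begin{lemma}\label{lem:renewal}
The blocks following the first marker after time $0$ are independent and identically distributed, and the following hold.
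\begin{enumerate}
\item[(i)] Let $w$ be admissible, of length $L$. Place a point on line $0$, and follow it by $L$ unconditioned letters and gaps. The law of a block, restricted to pattern $w$, equals the law of this configuration, restricted to pattern $w$.
\item[(ii)] There is $\theta<1$ such that, for $0\le j\le b$, a block has length $L$ and at least $j$ short gaps with probability at most $CL^js^j\theta^L$.
\item[(iii)] $b\,h(b,s)=\lambda(s)H(p_s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $A^-(v)$ holds, every line other than line $0$ has a point between $x_0$ and $v$. So for each earlier $u\in\Pi_0$, the event $A^+(u)$ is decided before time $v$. The event that $v$ is the $k$th marker after time $0$ is therefore the intersection of $A^+(v)$ with an event depending only on the past of $v$. Given that past, the future is Poisson conditioned on $A^+(v)$. Whether a later point is a marker depends only on the points from $v$ onwards. So the blocks are independent and identically distributed.

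In the law of a block, conditioning on $A^+$ at the first point contributes a factor $1/\Prob(A^+)$. Requiring $A^+$ at the last point contributes $\Prob(A^+)$. These cancel, which gives (i).

For (ii), divide the indices $1,\dots,L$ into $\lfloor L/(2b)\rfloor$ windows of size $2b$ and a remainder. A window contains a marker if its letters are $0,b-1,\dots,1,0,1,\dots,b-1$ and its first two points are more than $1$ apart. This has probability $b^{-2b}e^{-b}$, and it cannot happen inside a block. Any $j$ specified gaps are all short with probability at most $(bs)^j$, and they affect at most $j$ windows. Now use (i) and sum over the choices of gaps.

For (iii), let $m=\lfloor\lambda(s)\ell\rfloor$. By the two properties of markers noted above, the patterns of the first $m$ blocks determine the pattern of their union, and are determined by it. That pattern is a list of $b$ words. By the law of large numbers in $L^1$, they differ from the cylinder words on $[0,\ell)$ by prefixes and suffixes of mean length $o(\ell)$. So (W1) gives $F_{b,s}(\ell)=mH(p_s)+o(\ell)$.
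\end{proof}

We split $H(p_s)=-\sum_wp_s(w)\log p_s(w)$ according to whether $w$ has a directed cycle. We will use that there are at most $C^L$ patterns of length $L$. A \emph{cluster} is a maximal run of points joined by short gaps. Between different clusters, $\prec$ agrees with time.

\subsection{Blocks Without Cycles}

\begin{lemma}\label{lem:acyclic}
The acyclic patterns contribute to $H(p_s)$ a polynomial in $s$ of degree at most $b-2$, plus $O(s^{b-1})$.
\end{lemma}

\begin{proof}
Let $w$ be admissible and acyclic, of length $L$, and let $e(w)\ge1$ be the number of total orders extending $\prec$. Each of them begins and ends at the two markers, so $p_0(w)=b^{-L}e(w)$.

For $s>0$, the pattern depends only on the letters $\sigma$, the set $S$ of short gaps, and the ratios $u_j=g_j/s$ for $j\in S$. Let $D(\sigma,S)\subset(0,1)^S$ be the set of ratios that give $w$. This set does not depend on $s$. By Lemma \ref{lem:renewal}(i),
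\begin{equation}\label{eq:entire}
p_s(w)=b^{-L}\sum_{S}\sum_{\sigma}e^{-bs(L-|S|)}(bs)^{|S|}\int_{D(\sigma,S)}e^{-bs\sum_{j\in S}u_j}\,du .
\end{equation}
The right side is an entire function of $s$, and the term $S=\emptyset$ equals $p_0(w)e^{-bsL}$.

Fix $S$, and suppose that $D(\sigma,S)$ is non-empty. Rearrange each cluster according to one fixed total order extending $\prec$. Since $\prec$ agrees with time between clusters, the result is again a total order extending $\prec$. It differs from $\sigma$ only within a set of at most $2|S|$ positions, which is determined by $S$. So at most $e(w)b^{2|S|}$ sequences $\sigma$ contribute. For complex $z$, \eqref{eq:entire} then gives
\begin{equation}
\left|\frac{p_z(w)}{p_0(w)}-1\right|\le e^{b|z|L}(1+b^3|z|)^L-1\le e^{2b^3|z|L}-1 .
\end{equation}
This is less than $\frac12$ on the disc $|z|\le\delta/L$, where $\delta=1/(6b^3)$.

On that disc $f_w(z)=-p_z(w)\log p_z(w)$ is analytic. It is bounded by $CLp_0(w)$, because $p_0(w)\ge b^{-L}$. Let $T_w$ be its Taylor polynomial of degree $b-2$. By Cauchy's estimates, the $j$th coefficient of $T_w$ is at most $CL^{j+1}p_0(w)$ in modulus, and
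\begin{equation}
|f_w(s)-T_w(s)|\le CL^bp_0(w)s^{b-1}\qquad\text{when }L\le\delta/(2s).
\end{equation}
When $L>\delta/(2s)$, the same quantity bounds $|T_w(s)|$. By Lemma \ref{lem:renewal}(ii) and the bound on the number of patterns, the sum of $f_w(s)$ over these long patterns is $O(e^{-c/s})$. Finally, $\sum_wL^bp_0(w)<\infty$ by Lemma \ref{lem:renewal}(ii). So $\sum_wT_w$ is a polynomial, and it differs from $\sum_wf_w(s)$ by $O(s^{b-1})$.
\end{proof}

\subsection{Blocks With Cycles}

\begin{lemma}\label{lem:cyclic}
The patterns with a directed cycle contribute to $H(p_s)$ the amount
\begin{equation}
\frac{s^{b-1}\log(1/s)}{\lambda(s)\,(b-2)!}+O(s^{b-1}).
\end{equation}
\end{lemma}

\begin{proof}
A directed cycle lies within one block and within one cluster. It also visits every line: if line $i$ is removed, adding $s$ to the times on lines $0,\dots,i-1$ makes $\prec$ agree with time. So a block with a cycle has at least $b-1$ short gaps.

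A cycle with exactly $b$ points has one point $t_i$ on each line $i$, and goes round the lines in one of two directions. One direction requires $t_0+s<t_{b-1}<\dots<t_0$, which is impossible. The other requires
\begin{equation}
t_0<t_1<\dots<t_{b-1}<t_0+s .
\end{equation}
Such $b$-tuples have intensity $s^{b-1}/(b-1)!$. By the renewal--reward theorem, their mean number in a block is this intensity divided by $\lambda(s)$.

Let $q$ be the probability that a block has a cycle. A block with a cycle and exactly $b-1$ short gaps has exactly one cycle, which has $b$ points. By Lemma \ref{lem:renewal}(ii), blocks with at least $b$ short gaps contribute $O(s^b)$ both to $q$ and to the mean number of $b$-point cycles, since a block has at most $L^b$ of those. Hence
\begin{equation}\label{eq:q}
q=\frac{s^{b-1}}{\lambda(s)\,(b-1)!}+O(s^b).
\end{equation}

The contribution we want is $q\log(1/q)+qH(w\mid w\text{ has a cycle})$. As there are at most $C^L$ patterns of length $L$, the conditional entropy is at most a constant times the conditional mean of $L$. So the second term is at most $C\,\E[L;\ w\text{ has a cycle}]$, which is $O(s^{b-1})$ by Lemma \ref{lem:renewal}(ii). Substituting \eqref{eq:q} in the first term proves the lemma.
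\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:singular}]
Insert Lemmas \ref{lem:acyclic} and \ref{lem:cyclic} into Lemma \ref{lem:renewal}(iii), and expand the analytic function $\lambda(s)$. This gives the expansion. If the polynomial $P_b-h_\infty$ is non-zero, its lowest term dominates $h(b,s)-h_\infty$ as $s\downarrow0$. Otherwise the logarithmic term dominates. In both cases the difference is non-zero for small $s>0$.
\end{proof}

\subsection{Local Maxima of the Entropy}

\begin{corollary}\label{cor:peaks}
Let $J\subset(0,\frac12)$ be a non-empty open interval and let $m\ge1$. There is $c>0$ such that, for all large $n$, there are $r_0<r_1<\dots<r_{2m}$ in $J$ with
\begin{equation}
H_n(r_{2i-1})\ge\max\big(H_n(r_{2i-2}),H_n(r_{2i})\big)+cn\qquad(1\le i\le m).
\end{equation}
In particular, the number of local maxima of $H_n$ in $J$ tends to infinity.
\end{corollary}

\begin{proof}
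Choose $2m+1$ rationals in $J$. For each of them, Theorem \ref{thm:singular} provides an $s$ with $h(b,s)\ne h_\infty$. Keep $m+1$ for which the difference has the same sign. Choose fixed irrationals in $J$ between them and on either side of them. By Corollary \ref{cor:limit}, the entropies at the points $a/b-s/(bn)$ are either all at least $cn$ above the entropies at these irrationals, or all at least $cn$ below them. Either case gives the required alternation. As $H_n$ is continuous, each interval $(r_{2i-2},r_{2i})$ contains a local maximum.
\end{proof}

By Lemma \ref{lem:word}, the same conclusion holds for the unlabelled entropy $U_n$.

\section{Entropy at Connection Probability $\frac12$}\label{sec:quarter}
For the two smallest denominators we can evaluate $h(b,0)$ and show that it lies below $h_\infty$. Let $\beta_k$ be the entropy of the binomial distribution with parameters $k$ and $\frac12$.

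\begin{theorem}\label{thm:quarter}
We have
\begin{equation}
h(3,0)=\log3,\qquad h(4,0)=1+\sum_{k\ge1}2^{-k-1}\beta_k<1.687,\qquad h_\infty>1.688 .
\end{equation}
Hence for each irrational $r\in(0,\frac12)$ and all large $n$,
\begin{equation}
H_n(r)\ge H_n(\tfrac14)+n/1000\qquad\text{and}\qquad H_n(r)\ge H_n(\tfrac13)+n/10 .
\end{equation}
In particular, $\bar p=\frac12$ does not maximise the entropy when $n$ is large.
\end{theorem}

\begin{proof}
Let $s=0$, and let $Y_N$ be the pattern of the first $N$ points after time $0$. It is a function of $\sigma_1,\dots,\sigma_N$, and $H(Y_N)/N\to h(b,0)$ by (W1).

For $b=3$ all points are comparable, so $Y_N$ determines the letters and $h(3,0)=\log3$. For $b=4$, knowing $Y_N$ amounts to knowing the parities of the letters, and the number of each letter within each run of equal parity. The parities give one bit per letter. A run of length $k$ gives a further $\beta_k$ bits, and such runs occur $2^{-k-1}$ times per letter. The resulting series is bounded in the Appendix.

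Now let $b\ge5$. The pairs $(Y_{N-1},\sigma_N)$ and $(Y_N,\sigma_N)$ determine each other. So $H(Y_N)-H(Y_{N-1})$ is the mutual information between $\sigma_N$ and $Y_N$. By rotational symmetry, this is the relative entropy of the law of $Y_N$ given $\sigma_N=0$ with respect to its unconditional law. Replacing $Y_N$ by a statistic $\Phi(Y_N)$ can only decrease the relative entropy. We will choose $\Phi$ to depend on the last few points of five lines, and letting $N\to\infty$ then gives
\begin{equation}\label{eq:KL}
h(b,0)\ge D_{\mathrm{KL}}(P\,\|\,Q).
\end{equation}
Here $Q$ is the law of $\Phi$ for the Poisson processes on $(-\infty,0)$, and $P$ is its law when a point is added to line $0$ at time $0$.

Let $z_i$ be the last point of line $i$, and let $z_0'$ be the second last point of line $0$. Let $\mathcal{R}$ be the event that $z_0$ is later than $z_1$ and $z_{-1}$. In the language of \cite{vnb}, this says that $z_0$ is in the roof of the heap. Outside $\mathcal{R}$, let $\Phi$ take one fixed value. On $\mathcal{R}$, let it record the four indicators
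\begin{equation}
B_\pm=\mathbb{I}(z_{\pm1}>z_0'),\qquad K_\pm=\mathbb{I}(z_{\pm1}>z_{\pm2}).
\end{equation}
All of these compare adjacent lines, so $\Phi$ is a function of the pattern. As $P(\mathcal{R})=1$ and $Q(\mathcal{R})=\frac13$, the right side of \eqref{eq:KL} equals $\log3+D_{\mathrm{KL}}(P\,\|\,Q')$, where $Q'=Q(\,\cdot\mid\mathcal{R})$.

Write $z_0=-u$. Under $P$ we have $u=0$, and under $Q'$ the variable $u$ is exponential with rate 3. Under both laws, $V_\pm=e^{z_{\pm1}+u}$ and $V_0=e^{z_0'+u}$ are independent and uniform on $[0,1]$, and are independent of $u$. We have $B_\pm=\mathbb{I}(V_\pm>V_0)$, so $(B_+,B_-)$ has the same distribution in both cases. Given $u$ and the $V$'s, the indicators $K_\pm$ are independent with means $e^{-u}V_\pm$. This determines $P$ and $Q'$, and the Appendix finds $D_{\mathrm{KL}}(P\,\|\,Q')>0.1031$.

Thus $h(b,0)\ge\log3+0.1031$ for all $b\ge5$, and $h_\infty\ge\log 3+0.1031>1.688$ by \eqref{eq:decay}. The remaining claims follow from Corollary \ref{cor:limit}.
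\end{proof}

We expect every resonance to be a dip, although our only evidence is the two cases above.

\begin{conjecture}
For all $b\ge3$ and $s\in\mathbb{R}$, we have $h(b,s)<h_\infty$.
\end{conjecture}

\section{Conclusion}\label{sec:conc}
We have shown that the three-node entropy curve of the hard RGG with uniform nodes on the circle is not representative of large graphs. For large $n$ and ranges bounded away from $0$ and $\frac12$, the curve is flat at order $n$, apart from a resonance of width of order $1/n$ at each rational range. Its local maxima become dense, and connection probability $\frac12$ is outperformed by every fixed irrational one, however close to $0$ or $1$. A numerical search for the maximum therefore cannot rely on a single peak.

Several questions remain. We have not found the sign of the resonance for $b\ge5$, or decided whether $h(b,0)$ itself differs from $h_\infty$ there. We give no rate of growth for the number of local maxima, and we do not know the least $n$ for which there are two. Our results also leave open where the global maximum lies and whether it is unique. It would be interesting to know how soft a connection function must be to remove the resonances.

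\appendix
\section{Numerical Values}

\subsection{The Series for $h(4,0)$}
Rounded upwards, $\beta_1,\dots,\beta_{10}$ are
\[
1,\ 1.5,\ 1.8113,\ 2.0307,\ 2.1982,\ 2.3334,\ 2.4467,\ 2.5443,\ 2.6300,\ 2.7065 .
\]
So $\sum_{k\le10}2^{-k}\beta_k<1.37033$. Since $\beta_k\le\log(k+1)$, Jensen's inequality gives $\sum_{k>10}2^{-k}\beta_k\le2^{-10}\log13<0.00362$. Hence $h(4,0)<1+1.37395/2<1.687$.

\subsection{The Relative Entropy $D_{\mathrm{KL}}(P\,\|\,Q')$}
The cases $B_++B_-=2,1,0$ each have probability $\frac13$. By symmetry, we may take $(B_+,B_-)=(1,0)$ in the middle case. The order statistics of three uniform variables satisfy $\E V_{(i)}=i/4$ and $\E V_{(i)}V_{(j)}=i(j+1)/20$ for $i<j$. So the conditional values of $(\E V_+,\E V_-,\E V_+V_-)$ in the three cases are
\[
(\tfrac58,\tfrac58,\tfrac25),\qquad(\tfrac34,\tfrac14,\tfrac15),\qquad(\tfrac38,\tfrac38,\tfrac3{20}).
\]
Under $P$ these equal $(\E K_+,\E K_-,\E K_+K_-)$. Under $Q'$ the first two entries are multiplied by $\E e^{-u}=\frac34$, and the third by $\E e^{-2u}=\frac35$. Table \ref{tab:kl} lists the resulting distributions. The average of its last column is $0.1031$.

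\begin{table}[ht]
\centering
\begin{tabular}{cccc}\hline
$(B_+,B_-)$ & $P$ & $Q'$ & Relative entropy exceeds\\ \hline
$(1,1)$ & $320,\ 180,\ 180,\ 120$ & $192,\ 183,\ 183,\ 242$ & $0.1322$\\
$(1,0)$ & $160,\ 440,\ 40,\ 160$ & $96,\ 354,\ 54,\ 296$ & $0.1208$\\
$(0,0)$ & $120,\ 180,\ 180,\ 320$ & $72,\ 153,\ 153,\ 422$ & $0.0563$\\ \hline
\end{tabular}
\caption{Exact conditional probabilities of $(K_+,K_-)=(1,1),(1,0),(0,1),(0,0)$, in units of $1/800$.}
\label{tab:kl}
\end{table}

\begin{thebibliography}{99}
\bibitem{bc} M.-A. Badiu and J. P. Coon. Structural complexity of one-dimensional random geometric graphs. \emph{IEEE Trans. Inf. Theory} 69 (2023), 794--812.
\bibitem{bd} O. Baker and C. P. Dettmann. Entropy of random geometric graphs in high and low dimensions. arXiv:2503.11418, 2025.
\bibitem{cs} Y. Choi and W. Szpankowski. Compression of graphical structures: fundamental limits, algorithms, and experiments. \emph{IEEE Trans. Inf. Theory} 58 (2012), 620--638.
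\bibitem{gilbert} E. N. Gilbert. Random plane networks. \emph{J. Soc. Indust. Appl. Math.} 9 (1961), 533--543.
\bibitem{hm} G. Han and B. Marcus. Asymptotics of entropy rate in special families of hidden Markov chains. \emph{IEEE Trans. Inf. Theory} 56 (2010), 1287--1295.
\bibitem{jaynes} E. T. Jaynes. Information theory and statistical mechanics. \emph{Phys. Rev.} 106 (1957), 620--630.
\bibitem{kv} V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: boundary and entropy. \emph{Ann. Probab.} 11 (1983), 457--490.
\bibitem{katona} G. O. H. Katona. A simple proof of the Erd\H{o}s--Chao Ko--Rado theorem. \emph{J. Combin. Theory Ser. B} 13 (1972), 183--184.
\bibitem{paton} J. Paton, H. Hartle, H. Stepanyants, P. van der Hoorn and D. Krioukov. Entropy of labeled versus unlabeled networks. \emph{Phys. Rev. E} 106 (2022), 054308.
\bibitem{tucker} A. Tucker. Structure theorems for some circular-arc graphs. \emph{Discrete Math.} 7 (1974), 167--195.
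\bibitem{vnb} A. M. Vershik, S. Nechaev and R. Bikbov. Statistical properties of braid groups in locally free approximation. arXiv:math/9905190, 1999.
\bibitem{viennot} G. X. Viennot. Heaps of pieces, I: basic definitions and combinatorial lemmas. \emph{Lecture Notes in Math.} 1234 (1986), 321--350.
\bibitem{vince} A. Vince. Star chromatic number. \emph{J. Graph Theory} 12 (1988), 551--559.
\bibitem{vcb} P. K. Vippathalla, J. P. Coon and M.-A. Badiu. On the entropy of a random geometric graph. arXiv:2601.10778, 2026.
\end{thebibliography}

\end{document}
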